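# Are Linear Models Still Explainable When Features Are Biased? The Complexity of Probabilistic Explanations under Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic sufficient explanation is a set of features that preserves a prediction with probability at least $\delta$ when the other features are resampled. Smallest such explanations are hard to find for neural networks and decision trees. For linear classifiers under the uniform distribution, Subercaseaux, Arenas and Meel showed that one can be found efficiently if $\delta$ may be shifted by $\varepsilon$. They asked whether this extends to product distributions. We answer the question negatively. The problem is NP-hard for every fixed nontrivial $\delta$ and $\varepsilon$, even with polynomially bounded weights and an additive error of $n^{1-\gamma}$ in the size. Unless $\mathrm{FPT}=\mathrm{W}[1]$, it has no algorithm polynomial in the input and $1/\varepsilon$ even for marginals arbitrarily close to $1/2$. We then give two algorithms that work for every product distribution. The first finds an explanation of at most the optimal size, losing $\varepsilon$ in probability, in time $2^{\mathrm{poly}(1/\varepsilon)}$ times a fixed polynomial. A dependence of this form is necessary under the Exponential Time Hypothesis. The second solves the original problem and is fixed-parameter tractable in $1/\varepsilon$ and the explanation size.

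## 1 Introduction

A standard way to justify a prediction is to exhibit a few features whose values determine it. If the prediction must survive *every* completion of the remaining features, the explanation is often long. *Probabilistic sufficient explanations* [17, 21] require only that it survive a random completion with probability at least $\delta$.

This relaxation shortens explanations but does not make them easy to find. Their minimum size is hard to approximate for neural networks [21] and for decision trees [2, 11].

Linear classifiers are the main known exception [10]. Subercaseaux, Arenas and Meel [20] let the algorithm choose any level $\delta^*\in[\delta-\varepsilon,\delta+\varepsilon]$, and showed how to find a smallest explanation at such a level in randomized polynomial time. Their argument ranks features by signed weight, which is valid under the uniform distribution. Real binary features are rarely balanced, and they left open whether the problem remains tractable under product distributions [20, Section 6].

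**Our contributions.** We settle this question. Our formulation in terms of deviations follows the work of Refaeli, Elboher, Katz and Bassan [16] on worst-case explanations for additive networks. They give each component a private copy of the free features, so that sufficiency becomes a bound on a *sum of deviations*. They tabulate the components separately, and refine an optimistic and a pessimistic solution until their sizes agree. Under a product distribution, the analogous deviations are independent random variables. We use this view in both directions:

- **Hardness under product distributions.** The problem of [20] is NP-hard for all fixed $0<\delta-\varepsilon<\delta+\varepsilon<1$, even with additive error $n^{1-\gamma}$ (Theorem 4).
- **Hardness near the uniform distribution.** Unless $\mathrm{FPT}=\mathrm{W}[1]$, no algorithm is polynomial in the input and $1/\varepsilon$, even if all marginals lie in $[\frac12-\eta,\frac12]$ (Theorem 5).
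- **An efficient approximation scheme.** We attain the optimal size, with an $\varepsilon$ loss in probability, in time whose polynomial degree is independent of $\varepsilon$ and of the marginals (Theorem 10). This fails for three-valued features unless $\mathrm{FPT}=\mathrm{W}[1]$ (Proposition 11).
- **Exact minimality for short explanations.** A refinement loop solves the original problem in time $2^{\mathrm{poly}(k/\varepsilon)}$ times a fixed polynomial, where $k$ is the optimal size at level $\delta+\varepsilon$ (Theorem 12).

The main text states the results and explains the ideas. Complete proofs appear in the appendix.

## 2 Preliminaries

**Notation.** A linear classifier on $\{0,1\}^n$ has a rational score $F(z)=b+w\cdot z$ and predicts $h_F(z)=\mathbb I[F(z)\ge0]$. After scaling, $b$ and $w$ are integral. We explain the prediction at an input $x$. The random input $Z$ has independent coordinates with given rational marginals. For $S\subseteq[n]$, the features in $\bar S=[n]\setminus S$ are *free*. We write $N$ for the input length, and $a(U)=\sum_{i\in U}a_i$ for any vector $a$. The notation $\tilde O$ hides logarithmic factors.

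## 3 Probabilistic Explanations for Linear Models

**Definition 1 (Probabilistic Sufficiency).** Let $P(S)=\Pr[h_F(x_S,Z_{\bar S})=h_F(x)]$. A set $S$ is *$\delta$-sufficient* if $P(S)\ge\delta$. The least size of such a set is $\mathrm{OPT}(\delta)$.

**Definition 2 (Minimality Notions).** A set $S$ is

1. *$(\delta,\varepsilon)$-minimal* if $P(S)\ge\delta^*$ and $|S|=\mathrm{OPT}(\delta^*)$ for some $\delta^*\in[\delta-\varepsilon,\delta+\varepsilon]$;
2. *$\varepsilon$-relaxed at level $\delta$* if $P(S)\ge\delta-\varepsilon$ and $|S|\le\mathrm{OPT}(\delta)$.

The first notion is the $(\delta,\varepsilon)$-min-SR of [20]. The second is a weaker guarantee that [20] derives from it.

Let $\sigma=2h_F(x)-1$. Feature $i$ *flips* if $Z_i\ne x_i$. Let $B_i$ indicate this event, and put $p_i=\Pr[B_i=1]$ and $q_i=1-p_i$. A flip lowers the signed score $\sigma F$ by the *deviation* $a_i=\sigma w_i(2x_i-1)$. Let $\theta=F(x)$ if $\sigma=1$, and $\theta=-F(x)-1$ otherwise. The following is the probabilistic counterpart of the sum-of-deviations criterion in [16].

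**Proposition 3.** *Let $D(U)=\sum_{i\in U}a_iB_i$. Then $P(S)=\Pr[D(\bar S)\le\theta]$. Conversely, all integers $a_i$ and $\theta\ge0$ and all rational $p_i\in[0,1]$ arise from some instance.*

In particular, freeing a feature with $a_i\le0$ never lowers $P$.

**Example.** Take $\theta=2$, $a=(3,2,1)$ and $p=(0.01,0.5,0.5)$. Fixing only the heaviest feature gives $P=0.75$, whereas fixing only the lightest gives $P=0.99$. Ranking by weight therefore fails once the marginals differ.

## 4 Hardness of Minimal Explanations under Product Distributions

The question of [20] concerns the following search problem.

> **Minimum Probabilistic Explanation (MPE).** Given a linear classifier, an input $x$, a product distribution and parameters $\delta,\varepsilon$, find a $(\delta,\varepsilon)$-minimal explanation.

**Theorem 4.** *Fix rationals with $0<\delta-\varepsilon<\delta+\varepsilon<1$, and fix $\gamma>0$. It is NP-hard to find a set $S$ such that, for some $\delta^*\in[\delta-\varepsilon,\delta+\varepsilon]$,*

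$$P(S)\ge\delta^*\qquad\text{and}\qquad |S|\le \mathrm{OPT}(\delta^*)+n^{1-\gamma}.$$

*This holds even when the weights are polynomially bounded integers and the marginals are ratios of such integers. In particular, MPE has no randomized polynomial-time algorithm unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The condition on $\delta$ and $\varepsilon$ is necessary, since level $0$ is trivial and level $1$ is solved greedily [3, 14]. Moreover, dynamic programming computes $P(S)$ exactly in polynomial time on our instances. The difficulty lies entirely in choosing the features.

The proof makes a linear model simulate pairwise interactions. Each vertex of a graph receives many rarely flipping features. One flip never changes the prediction, and three are negligibly rare. Auxiliary features make the effect of two flips depend on whether their vertices are adjacent. The failure probability then approximates a quadratic form that encodes the independence number. Finally, padding converts small gains in probability into large savings in size, at all levels in the interval simultaneously.

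This reduction uses highly biased features. When $\varepsilon$ is part of the input, a slight bias already suffices.

**Theorem 5.** *Fix $\eta\in(0,\frac12)$. Unless $\mathrm{FPT}=\mathrm{W}[1]$, MPE has no $\mathrm{poly}(N,1/\varepsilon)$-time algorithm, even when all marginals lie in $[\frac12-\eta,\frac12]$. A randomized algorithm of this kind would give a randomized fixed-parameter algorithm for Clique.*

## 5 A Tractable Relaxation via Decoupled Tables

We now compute $\varepsilon$-relaxed explanations. We divide the features with positive deviation into three groups and build a short table of candidate free sets for each. Entries are compared as follows.

**Definition 6 (Replacement).** A set $U$ *$\zeta$-replaces* $U^*$ if $|U|\ge|U^*|$ and $\Pr[D(U)\le t]\ge\Pr[D(U^*)\le t]-\zeta$ for every real $t$.

Errors add along a chain of replacements. Since the condition holds for every $t$, it survives adding the same disjoint set to both sides. The groups can therefore be treated separately.

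### 5.1 Building a Table for Each Group

Fix $\zeta\le1/10$ and let $\Lambda_0=\lceil(7C_0/\zeta)^2\rceil$, where $C_0$ is the absolute constant in Appendix B. In this subsection, $I$ is a set of features with $a_i>0$. Each table is computable in time polynomial in $N$ and its stated size bound.

In the presence of enough large deviations, small ones matter only through their mean and variance.

**Lemma 7.** *Suppose $a_i\le\tau$ on $I$. There is a table of $O(n^3)$ subsets of $I$ with the following property. Let $A$ be disjoint from $I$, with $a_i\ge\tau$ on $A$ and $\sum_{i\in A}p_iq_i\ge\Lambda_0$. For every $U^*\subseteq I$, there is an entry $U$ such that $A\cup U$ $\zeta$-replaces $A\cup U^*$.*

Large deviations can be neither rounded nor enumerated. Rounding may cross the decision threshold, and enumeration would put $1/\zeta$ in the exponent of $n$. We use two exchange arguments instead. When few free features flip, only a narrow band of probabilities requires any choice.

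**Lemma 8.** *Let $\Lambda\ge1$. There is a table of $n\cdot2^{\tilde O(\Lambda/\zeta)}$ subsets of $I$ containing a $3\zeta$-replacement of every $U^*\subseteq I$ with $p(U^*)\le\Lambda$.*

When almost all free features flip, a few swaps save enough margin that it matters only how many features fail to flip.

**Lemma 9.** *Let $\Lambda\ge1$, and suppose $q_i\le\zeta/\lceil2\Lambda/\zeta\rceil$ on $I$. There is a table of $O(n^3/\zeta)$ subsets of $I$ containing a $5\zeta$-replacement of every $U^*\subseteq I$ with $q(U^*)\le\Lambda$.*

### 5.2 Combining the Tables

**Algorithm 1** (Relaxed explanation at level $\delta$)

1. Set $\zeta=\varepsilon/10$, $\eta=\zeta/\lceil8\Lambda_0/\zeta\rceil$ and $I_0=\{i:a_i\le0\}$. If $I_0=[n]$, return $\emptyset$. Otherwise, number the remaining features so that $a_1\ge\dots\ge a_{n'}$.
2. For each cut $c\in[n']$:
   - build the table of Lemma 7 for $\{c+1,\dots,n'\}$, with $\tau=a_c$;
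   - build the table of Lemma 8 for $\{i\le c:q_i>\eta\}$, with $\Lambda=2\Lambda_0/\eta$;
   - build the table of Lemma 9 for $\{i\le c:q_i\le\eta\}$, with $\Lambda=4\Lambda_0$;
   - list every union of $I_0$ with one entry from each table.
3. For each listed free set $\bar S$, compute a pessimistic estimate $\underline P(S)\in[P(S)-\zeta,P(S)]$.
4. Return a smallest such $S$ with $\underline P(S)\ge\delta-\varepsilon$.

**Theorem 10.** *For every product distribution, $\delta\in(0,1]$ and $\varepsilon\in(0,1)$, Algorithm 1 returns an $\varepsilon$-relaxed explanation at level $\delta$ in deterministic time $2^{\tilde O(\varepsilon^{-7})}\mathrm{poly}(N)$.*

**Complexity.** The exponential dependence on $1/\varepsilon$ and the restriction to binary features are both needed.

**Proposition 11.**

1. *Under the Exponential Time Hypothesis, there is $c>0$ such that $\varepsilon$-relaxed explanations of linear classifiers cannot be found in time $2^{\varepsilon^{-c}}\mathrm{poly}(N)$.*
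2. *For additive scores $b+\sum_if_i(z_i)$ over independent three-valued features, they cannot be found in time $g(\varepsilon)\,\mathrm{poly}(N)$ for any computable $g$, unless $\mathrm{FPT}=\mathrm{W}[1]$.*

## 6 A Tractable Setting for Short Explanations

The hard instances of Theorem 4 have long explanations. For short ones, we recover exact minimality with a stopping rule similar to that of [16]. Two runs of Algorithm 1 at neighboring levels give an optimistic and a pessimistic bound on the same optimum.

**Algorithm 2** (Refinement for MPE)

For $J=2,4,8,\dots$:

1. Set $\delta_j=\delta-\varepsilon+2\varepsilon j/J$ for $0\le j\le J$.
2. For each $j\in[J]$, compute a $(2\varepsilon/J)$-relaxed explanation $S_j$ at level $\delta_j$.
3. If $|S_j|=|S_{j+1}|$ for some $j\in[J-1]$, return $S_{j+1}$.

**Theorem 12.** *Let $0<\delta-\varepsilon<\delta+\varepsilon\le1$ and $k=\max\{1,\mathrm{OPT}(\delta+\varepsilon)\}$. Algorithm 2 solves MPE in time $2^{\tilde O((k/\varepsilon)^7)}\mathrm{poly}(N)$. For $\gamma\in(0,1)$, a single round with $J=\lceil1/\gamma\rceil+1$ solves it up to additive error $\gamma k$ in the size, in time $2^{\tilde O((\gamma\varepsilon)^{-7})}\mathrm{poly}(N)$.*

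**Complexity.** For fixed $\delta,\varepsilon,\gamma$, additive error $\gamma n$ is thus achievable in polynomial time, while additive error $n^{1-\gamma}$ is NP-hard.

## 7 Related Work

**Formal explanations.** Smallest worst-case explanations are tractable for linear models [3, 14]. Refaeli et al. [16] study them for additive networks with interactions, but do not consider probabilistic sufficiency. Izza et al. [8] compute locally minimal probabilistic explanations, without a guarantee on size. The closest work is [20], which also proves #P-hardness when $\delta$ must be met exactly. That hardness comes from exact counting, and under the uniform distribution it disappears once $\delta$ may shift. Ours persists under any fixed shift that stays inside $(0,1)$.

**Stochastic knapsack.** Proposition 3 yields a signed version of the chance-constrained knapsack problem of Kleinberg, Rabani and Tardos [9]. The general schemes in [4, 13] enlarge the capacity, which here would change the classifier. De [5] keeps the capacity exact. For two-point sizes with differing supports, his running time is $n^{\tilde O(1/(\alpha\varepsilon^2))}$, where $\alpha$ is the smallest atom probability. Our division into large and small deviations follows the critical-index method of Servedio [19] and De's use of anti-concentration. Poisson approximation was used for such problems by Li and Yuan [13]. The exchange arguments of Lemmas 8 and 9 remove both $\alpha$ and $\varepsilon$ from the exponent of $n$.

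**Reduction techniques.** We use the Motzkin–Straus theorem [15] and the familiar encoding of edges by sums of vertex labels (see, e.g., [1]).

## 8 Conclusion

The efficient computation of minimal probabilistic explanations for linear models does not extend from the uniform distribution to product distributions. Unequal marginals and a threshold suffice to simulate arbitrary pairwise interactions. Decoupling the deviations still gives provable guarantees if one accepts a small loss in probability, or if the explanation is short.

# Appendix

Appendix A discusses limitations, and Appendix B states the published results we use. Appendix C proves Theorem 4, Appendix D proves Theorem 5, and Appendix E contains the remaining proofs.

## A Limitations

Our algorithms establish complexity bounds and are not intended for practical use. The exponent $7$ in Theorem 10 does not match the constant in Proposition 11. Theorem 5 uses inverse-polynomial $\varepsilon$, so we do not determine the complexity of MPE when $\varepsilon$ is constant and the marginals are also bounded away from $0$ and $1$.

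## B Additional Background

**Motzkin–Straus [15].** Let a graph have adjacency matrix $A_G$ and independence number $\alpha$. For $y\ge0$, we have $y^\top(I+A_G)y\ge|y|^2/\alpha$, where $|y|=\sum_iy_i$.

**Kolmogorov–Rogozin [18].** Let $Q(X;\lambda)=\sup_t\Pr[t\le X\le t+\lambda]$. There is an absolute constant $C_0$, which we take to be a positive integer, such that independent variables satisfy

$$Q\Big(\sum_iX_i;\lambda\Big)\le C_0\Big(\sum_i\big(1-Q(X_i;\lambda)\big)\Big)^{-1/2}\qquad(\lambda>0).$$

**Mean central limit theorem [7].** Let $X_i$ be independent and centered, with total variance $s^2>0$. The Wasserstein-1 distance between $\sum_iX_i$ and $\mathcal N(0,s^2)$ is at most $s^{-2}\sum_i\mathbb E|X_i|^3$.

**Poisson approximation [12].** A sum of independent Bernoulli variables with means $q_i$ is within total variation distance $\sum_iq_i^2$ of the Poisson law with the same mean. Two Poisson laws are at distance at most the difference of their means.

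**Hard problems.** Clique is W[1]-hard in the clique size. Deciding whether $k$ members of a list of positive integers have a given sum is W[1]-hard in $k$ [6]. Computing the independence number of an $r$-vertex graph is NP-hard, and has no $2^{o(r)}$-time algorithm under the Exponential Time Hypothesis [22].

Both graph reductions give vertex $i\in[r]$ the label $s_i=i+3ri^2$, which is at most $W:=4r^3$. The sum $s_i+s_j$ determines $i+j$ and $i^2+j^2$, and hence the multiset $\{i,j\}$.

## C Proof of Theorem 4

Let $G$ have $r$ vertices and independence number $\alpha$, and put $M=I+A_G$. We may assume that $r$ exceeds a constant depending on $\delta$ and $\varepsilon$. Set

$$V=4W^2,\qquad\kappa=\frac1{8V},\qquad\xi=\frac{\kappa^2}{12},\qquad\rho=\frac{\xi}{44r^3},\qquad\theta=4W.$$

Let $K\ge4r/\xi$ be an integer, chosen at the end. By Proposition 3, it suffices to specify deviations and flip probabilities.

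**Vertex features.** Put $u_i=V+s_i$. Vertex $i$ receives $K$ features, each with deviation $a_i=3W+s_i$ and flip probability $p_i=\rho V/(Ku_i)\le\rho/K$.

**Helper features.** Define $\phi_{ij}=u_iu_j(1+\kappa M_{ij})\in[V^2,2V^2]$. Expanding gives

$$0\le\phi_{ij}-V^2-V(s_i+s_j)\le W^2+2\kappa V^2=V/2.$$

Thus $\phi_{ij}$ is strictly increasing in $s_i+s_j$. List the sums $a_i+a_j$ for $i\le j$ as $e_1<\dots<e_T$, with corresponding values $\phi_1<\dots<\phi_T$. All these sums lie in $[6W,8W]$.

For each $t<T$, add a helper with deviation $-(e_t-\theta)$ and odds of flipping $o_t=(\phi_{t+1}-\phi_t)/\phi_1$. Let $Q_0=\prod_t(1+o_t)^{-1}$ be the probability that no helper flips. Since $\sum_to_t\le1$, we have $Q_0\ge\exp(-1)$. Consequently,

$$\omega:=\frac{\rho^2V^2Q_0}{2\phi_1}\in\Big[\frac{\rho^2}{11},\frac{\rho^2}2\Big].$$

**Padding features.** Let $L_0=-\ln(\delta+\varepsilon)>0$ and $L_1=-\ln(\delta-\varepsilon)$. Put $\pi=1/\lceil K/(2\omega)\rceil$ and $\lambda=-\ln(1-\pi)$. Add $R=\lceil L_1+1\rceil/\pi$ features with deviation $4WT+1$ and flip probability $\pi$. A flip of any free padding feature changes the prediction, even if all helpers flip.

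**Lemma A.1.** *Suppose that $S$ leaves free all helpers and $m$ other features, of which $Ky_i$ belong to vertex $i$. Let $\Psi(y)=(|y|-1)^2+\kappa\,y^\top My$. Then*

$$\big|-\ln P(S)-\lambda m-\omega(\Psi(y)-1)\big|\le2\omega\xi.$$

**Proof.** Let $f$ be the probability that the prediction changes, given that no padding feature flips. It cannot change if at most one free vertex feature flips, because $a_i\le\theta$.

Suppose that exactly two flip, belonging to vertices $i$ and $j$ with $a_i+a_j=e_t$. Any two helpers subtract at least $4W$ and preserve the prediction. A single helper $t'$ preserves it exactly when $t'\ge t$. The conditional failure probability is therefore

$$Q_0\Big(1+\sum_{t'<t}o_{t'}\Big)=\frac{Q_0\phi_{ij}}{\phi_1}.$$

Multiplying by $p_ip_j$ gives $2\omega(1+\kappa M_{ij})/K^2$. Summed over unordered pairs of distinct free vertex features, these terms equal

$$\omega h(y)-\omega(1+\kappa)|y|/K,\qquad\text{where }h(y)=|y|^2+\kappa\,y^\top My.$$

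The expected number of vertex flips is at most $r\rho$. Requiring that no other vertex feature flip changes the sum by at most $(r\rho)^3/2$. Three or more flips have probability at most $(r\rho)^3/6$. Also, $f\le(r\rho)^2/2$, so $|-\ln(1-f)-f|\le f^2\le(r\rho)^3$. Hence

$$|-\ln(1-f)-\omega h(y)|\le2(r\rho)^3+2\omega r/K\le\omega\xi.\tag{1}$$

Since $\pi\le\lambda\le\pi/(1-\pi)$, we have $|1/\lambda-K/(2\omega)|\le1$. Put $\nu=K\lambda/\omega$. Then $|1/\nu-1/2|\le1/(2K)$, so $\nu\le3$ and $|\nu-2|\le3/K\le\xi/r$.

There are $m-K|y|$ free padding features, and thus

$$-\ln P(S)=-\ln(1-f)+\lambda m-\nu\omega|y|.$$

The claim follows from (1), $|y|\le r$, and $h(y)-2|y|=\Psi(y)-1$. ∎

**Lemma A.2.** *Let $\delta^*\in[\delta-\varepsilon,\delta+\varepsilon]$. From any $S$ with $P(S)\ge\delta^*\exp(-\omega\xi)$ and $|S|\le\mathrm{OPT}(\delta^*)+\xi K$, one can compute $\alpha$ in polynomial time, without knowing $\delta^*$.*

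**Proof.** Write $L^*=-\ln\delta^*\in[L_0,L_1]$. We first construct a good explanation. Let $y^*_i=\lfloor K/\alpha\rfloor/K$ on a maximum independent set, and $y_i^*=0$ elsewhere. Then $1-r/K\le|y^*|\le1$ and $\Psi(y^*)\le\kappa/\alpha+\xi$. Define

$$m^*=\Big\lfloor\frac{L^*-\omega(\kappa/\alpha-1+3\xi)}{\lambda}\Big\rfloor.$$

The expression in parentheses lies in $[-1,0]$. For large $r$ we have $\omega\le L_0/6$. Together with $\pi\le\lambda\le3\omega/K$, this gives $K\le m^*\le R$. We may therefore free the helpers, the vertex features prescribed by $y^*$, and $m^*-K|y^*|$ padding features. By Lemma A.1, the resulting explanation is $\delta^*$-sufficient. Hence $\mathrm{OPT}(\delta^*)\le rK+R-m^*$.

Now remove all helpers from the given set $S$, which preserves both hypotheses. Let $m$ and $y$ describe the resulting free set. Then $m\ge m^*-\xi K$. Since $\lambda(1+\xi K)\le6\omega\xi$,

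$$\lambda m\ge L^*-\omega(\kappa/\alpha-1+9\xi).$$

Lemma A.1 also gives $\lambda m+\omega(\Psi(y)-1-2\xi)\le L^*+\omega\xi$. Combining these inequalities,

$$\Psi(y)\le\kappa/\alpha+12\xi=\kappa/\alpha+\kappa^2.$$

In the other direction, the Motzkin–Straus theorem gives

$$\Psi(y)\ge\min_t\Big[(t-1)^2+\frac\kappa\alpha t^2\Big]=\frac{\kappa}{\alpha+\kappa}\ge\frac\kappa\alpha-\kappa^2.$$

Thus $|\Psi(y)/\kappa-1/\alpha|\le\kappa<1/(2r^2)$. The reciprocals of $1,\dots,r$ are at least $1/r^2$ apart, so $\Psi(y)$ determines $\alpha$. ∎

**Proof of Theorem 4.** The number of features satisfies $K\le n\le r^{O(1)}K$, with an exponent independent of $K$. Choose $K$ to be a sufficiently large fixed power of $r$, so that $n^{1-\gamma}\le\xi K$. The construction takes polynomial time. All deviations are polynomially bounded integers, and all flip probabilities are ratios of such integers. By Lemma A.2, any solution determines $\alpha$. ∎

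## D Proof of Theorem 5

We reduce from $k$-Clique, with $k\ge3$, in a graph with $r$ vertices and at least one edge.

**Slots and tests.** Put $t=2W$ and $K_0=k+\binom k2$. Create $K=2K_0$ slots:

- $k$ vertex slots, whose allowed labels are $s_1,\dots,s_r$;
- an edge slot for each pair of vertex slots, whose allowed labels are $t-s_u-s_v$ for the edges $uv$;
- $K_0$ dummy slots, whose only label is $0$.

A *test* $T$ consists of two vertex slots, their edge slot and all dummy slots. A $k$-clique exists exactly when some choice of labels $\ell_1,\dots,\ell_K$ satisfies $\ell(T)=t$ for every test.

**Features.** Put $b_j=(K+1)^j$ and $b^*=\sum_{j\le K}b_j$. Let

$$\Gamma=(K+1)t,\qquad H=(K+1)^{K+3}\Gamma,\qquad A=2^K\Big(1+\binom k2\Big)+1.$$

We will choose a large integer $L=L(k,\eta)$ and numbers $0\le\mu_j\le1/(tL^2)$. For each slot $j$ and allowed label $\ell$, create a *main feature* with

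$$a=H+b_j\Gamma+\ell,\qquad p=\tfrac12\big(1-Ab_j/L-\mu_j\ell\big).$$

Set $\theta=0$. Let $\mathcal C$ be the multiset consisting of $L$ copies of $KH-1$, $L$ copies of $KH+(b^*+1)\Gamma-1$, and $c_T=|T|H+b(T)\Gamma+t$ for each test $T$. For each $c\in\mathcal C$, add a helper with deviation $-c$ and flip probability $1/2$.

Leave free all helpers and a set $U$ of main features. Let $E(U)$ be $2^{K+|\mathcal C|}$ times the failure probability. This quantity is nondecreasing in $U$. If $|U|\le K+1$, then $D(U)<(K+2)H$, while any two helpers subtract at least $(K+2)H$. For such $U$,

$$E(U)=2^K\Big(\Pr[D(U)>0]+\sum_{c\in\mathcal C}\Pr[D(U)>c]\Big).$$

**Enforcing one feature per slot.** Let $b(U)$ be the sum of $b_j$ over the features of $U$. If $|U|=K$, then

$$E(U)=\big(1+\mathbb I[b(U)>b^*]\big)\,L\prod_{i\in U}(2p_i)+E'(U).$$

Here $E'(U)\in[0,A-1]$ collects the terms for the thresholds $0$ and $c_T$. Also,

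$$L\prod_{i\in U}(2p_i)=L-A\,b(U)+O_k(1/L).$$

By uniqueness of base-$(K+1)$ expansions, $b(U)=b^*$ exactly when $U$ has one feature in each slot. Call such a set a *transversal*.

For a transversal, each set $J$ of slots is the set that flips with probability $2^{-K}(1+O_k(1/L))$. If $J\ne T$, the comparison between its total deviation and $c_T$ is decided by the lexicographic order of $(|J|,b(J))$ and $(|T|,b(T))$. If $J=T$, the deviation exceeds $c_T$ exactly when $\ell(T)>t$. Hence there is an integer $N_0\in[0,A-1]$, depending only on $k$, such that

$$E(U)=E_0+\#\{T:\ell(T)>t\}+O_k(1/L),\qquad E_0:=L-Ab^*+N_0.$$

The other sets of size at least $K$ are worse. If $|U|=K$ and $b(U)<b^*$, then $E(U)\ge E_0+1-O_k(1/L)$. If $|U|=K$ and $b(U)>b^*$, then $E(U)\ge2L-O_k(1)$. This last bound also holds for $|U|=K+1$, because at least $K$ features then flip with probability $(K+2)2^{-K-1}-O_k(1/L)$. It extends to larger sets by monotonicity.

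**Enforcing equality in the tests.** Call a transversal *valid* if $\ell(T)\le t$ for all tests. Valid transversals agree on all the comparisons above, so

$$E(U)=\Phi(\mu_1\ell_1,\dots,\mu_K\ell_K)$$

for a rational multilinear polynomial $\Phi$ computable from $k$ and $L$. The formulas above give $\Phi(0)=E_0+O_k(1/L)$ and $\partial_j\Phi(0)=-L+O_k(1)$.

Fix $L$ large enough that these derivatives are negative, all marginals are at least $\frac12-\eta$, and every set of size at least $K$ other than a valid transversal has $E(U)\ge\Phi(0)+\frac12$.

Let $d_j$ count the tests containing slot $j$, and set $\mu_j=\mu d_j/|\partial_j\Phi(0)|$. For a valid transversal,

$$E(U)=\Phi(0)-\mu\sum_T\ell(T)+O_{k,\eta}(\mu^2t^2).$$

Take $\mu=1/(Ct^2)$, with $C=C(k,\eta)$ large enough that the error is at most $\mu/4$ and $\mu_j\le1/(tL^2)$. Put $E^*=\Phi(0)-\mu t\binom k2$. If a clique exists, some $U$ of size $K$ has $E(U)\le E^*+\mu/4$. Otherwise, every $U$ of size at least $K$ has $E(U)\ge E^*+3\mu/4$.

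The corresponding values of $P$ are separated by a known gap of width $\mu2^{-K-|\mathcal C|-1}$. Let $[\delta-\varepsilon,\delta+\varepsilon]$ be the middle half of this gap, and let $n_0$ be the number of main features. Fixing helpers never increases $P$. Hence a $(\delta,\varepsilon)$-minimal explanation has size at most $n_0-K$ exactly when a clique exists. Both $N$ and $1/\varepsilon$ are at most $g(k,\eta)\,r^{O(1)}$ for a computable $g$. ∎

## E Remaining Proofs

### E.1 Proof for Section 3

**Proof of Proposition 3.** The signed score of $(x_S,Z_{\bar S})$ is $\sigma F(x)-D(\bar S)$. The prediction is preserved exactly when this integer is at least $0$ if $\sigma=1$, or at least $1$ if $\sigma=-1$. For the converse, take $x=0$ and $F(z)=\theta-a\cdot z$. ∎

### E.2 Proofs for Section 5

The distributional condition in Definition 6 holds whenever some coupling has $D(U)\le D(U^*)$ with probability at least $1-\zeta$.

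We also use the standard knapsack dynamic program. Given nonnegative integer tags and rational costs, it finds a cheapest subset for every attainable pair of cardinality and total tag. Its running time is polynomial in the input length and the sum of the tags.

**Proof of Lemma 7.** Run the dynamic program with tags $\lfloor na_i^2p_iq_i/\tau^2\rfloor$ and costs $a_ip_i$. Let $U$ be the entry with the same cardinality and total tag as $U^*$. Then $\mathbb ED(U)\le\mathbb ED(U^*)$. The two variances differ by at most $\tau^2$, so the standard deviations differ by at most $\tau$.

Let $Y$ and $Y^*$ be the centered versions of $D(U)$ and $D(U^*)$. Their summands are bounded by $\tau$ in absolute value. By the mean central limit theorem, each is within Wasserstein distance $\tau$ of the centered Gaussian with its variance; this is trivial if the variance is zero. Thus they admit a coupling with $\mathbb E|Y-Y^*|\le3\tau$.

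For $i\in A$, we have $1-Q(a_iB_i;\tau/2)=\min(p_i,q_i)\ge p_iq_i$. The Kolmogorov–Rogozin inequality gives $Q(D(A);\tau/2)\le\zeta/7$. The distribution function $G$ of $D(A)$ therefore satisfies

$$|G(s)-G(s')|\le\big(1+2|s-s'|/\tau\big)\,\zeta/7.$$

For every $t$, monotonicity and the coupling give

$$\mathbb E\,G(t-D(U))\ \ge\ \mathbb E\,G\big(t-\mathbb ED(U^*)-Y\big)\ \ge\ \mathbb E\,G(t-D(U^*))-\zeta.$$

This is the required inequality for $A\cup U$ and $A\cup U^*$. ∎

**Proof of Lemma 8.** Sort $I$ by increasing $p_i$. Let $V$ be the longest prefix with $p(V\setminus U^*)\le\zeta$. If $V=I$, then $I$ is a $\zeta$-replacement. Otherwise, let $p^\circ>0$ be the flip probability of the next feature. Maximality gives $(|V\setminus U^*|+1)p^\circ>\zeta$, so $|V\setminus U^*|\ge\lfloor\zeta/p^\circ\rfloor$. We make three replacements.

*First*, add all of $V$, and remove the features outside $V$ with $p_i\ge\Lambda p^\circ/\zeta$. Since $p(U^*)\le\Lambda$, at most $\lfloor\zeta/p^\circ\rfloor$ features are removed. With probability at least $1-\zeta$, no added feature flips. This is a $\zeta$-replacement.

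*Second*, consider the features of $I\setminus V$ with $p_i<\Lambda p^\circ/\zeta$. Divide them into $J=\lceil\log_{1+\zeta/\Lambda}(\Lambda/\zeta)\rceil$ classes, within each of which probabilities differ by a factor of at most $1+\zeta/\Lambda$. In each class, replace the chosen features by equally many features of smallest deviation.

Match new and old features in order of deviation, so that no new feature has a larger deviation than its partner. Couple the pairs independently, so that a new feature flips without its partner $i$ with probability at most $\zeta p_i/\Lambda$. These probabilities sum to at most $\zeta$, giving another $\zeta$-replacement.

*Third*, extend the chosen prefix of each class until its length is a multiple of $g=\lceil\zeta^2/(J\Lambda p^\circ)\rceil$ or the class is exhausted. The added features have total flip probability at most $J(g-1)\Lambda p^\circ/\zeta\le\zeta$. This is a third $\zeta$-replacement.

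Before this extension, each class contained at most $\Lambda/p^\circ$ chosen features. The final set is therefore determined by the prefix $V$ and by $J$ integers between $0$ and $\lceil J\Lambda^2/\zeta^2\rceil$. Since $J=\tilde O(\Lambda/\zeta)$, enumerating these descriptions gives the table. ∎

**Proof of Lemma 9.** Put $C=\lceil2\Lambda/\zeta\rceil$, so that $q_i\le\zeta/C$. Build the table with tags $\lfloor nq_i/\zeta\rfloor$ and costs $a_i$. It contains $\emptyset$ and $I$, so assume that $U^*$ is neither.

Starting from $U^*$, swap a chosen feature of largest deviation for an unchosen feature of smallest deviation, provided that this strictly lowers the sum of deviations. Stop after $C$ swaps, or when no such swap exists. Call the result $U'$.

Let $a^+$ be the largest deviation in $U'$, let $a^-$ be the smallest in $I\setminus U'$, and put $\beta=\max(0,a^+-a^-)$. During the process, the largest chosen deviation never increases and the smallest unchosen one never decreases. If $\beta>0$, then all $C$ swaps took place and each saved at least $\beta$. In all cases, $a(U')\le a(U^*)-C\beta$.

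With probability at least $1-2\zeta$, all of the at most $2C$ swapped features flip. On that event,

$$D(U')+C\beta\le D(U^*).\tag{2}$$

Let $U$ be the entry with the same cardinality and total tag as $U'$. Then $a(U)\le a(U')$ and $|q(U)-q(U')|\le\zeta$. Moreover, $q(U')\le\Lambda+\zeta\le2\Lambda$ and $q(U)\le3\Lambda$.

Let $X$ count the features of $U'\setminus U$ that do not flip, and let $X'$ count those of $U\setminus U'$. By Poisson approximation, their total variation distance is at most $5\Lambda\zeta/C+\zeta\le2\zeta$. By Markov's inequality, $\Pr[X>C]\le\zeta$. Use identical flips on $U\cap U'$, and independently couple the remaining flips so that $X=X'\le C$ with probability at least $1-3\zeta$.

Deviations in $U'\setminus U$ are at most $a^+$, and those in $U\setminus U'$ are at least $a^-$. On this event, therefore,

$$D(U)-D(U')\le a(U)-a(U')+(a^+-a^-)X\le C\beta.$$

Together with (2), this gives $D(U)\le D(U^*)$ with probability at least $1-5\zeta$. ∎

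**Proof of Theorem 10.** The free set of a smallest $\delta$-sufficient explanation contains $I_0$. Write it as $I_0\cup U^*$, with $U^*\subseteq[n']$. Let $c$ be the first index such that

$$\sum_{i\in U^*,\ i\le c}p_iq_i\ge\Lambda_0,$$

or let $c=n'$ if there is none. In either case, this sum is at most $\Lambda_0+\frac14\le2\Lambda_0$.

If $c<n'$, apply Lemma 7 with $A=U^*\cap[c]$ to replace the features after the cut. Among the features of $U^*\cap[c]$, those with $q_i>\eta$ satisfy $\sum p_i\le2\Lambda_0/\eta$. The others have $p_i\ge\frac12$ and so satisfy $\sum q_i\le4\Lambda_0$. Apply Lemmas 8 and 9 to these two groups in turn.

The total error is at most $9\zeta$. Some listed free set thus gives an $S$ with $|S|\le\mathrm{OPT}(\delta)$ and $\underline P(S)\ge\delta-10\zeta=\delta-\varepsilon$. The returned set is no larger, and its true probability is at least its estimate.

To compute $\underline P$, convolve the free deviations one at a time. After each step, round the distribution function down to a multiple of $1/\lceil n/\zeta\rceil$. This leaves at most $\lceil n/\zeta\rceil$ integer atoms. Each rounding lowers the function by at most $\zeta/n$, and convolution preserves both the sign and the bound of earlier errors. Evaluation at $\theta$ gives the required estimate.

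Finally, $\Lambda_0=O(\varepsilon^{-2})$ and $1/\eta=O(\varepsilon^{-4})$. Lemma 8 is therefore applied with $\Lambda/\zeta=O(\varepsilon^{-7})$. All other factors in the running time are polynomial. ∎

**Proof of Proposition 11.** (1) Use the construction of Appendix C for the interval $[\frac14,\frac34]$, with $K=\lceil4r/\xi\rceil$. Request an $\varepsilon$-relaxed explanation at level $\frac12$, where $\varepsilon=\omega\xi/4$. Its probability is at least $\frac12(1-\omega\xi/2)\ge\frac12\exp(-\omega\xi)$, so it determines $\alpha$ by Lemma A.2. Since $1/\varepsilon=O(r^{42})$, any $c<1/42$ would give a $2^{o(r)}$-time algorithm for the independence number.

(2) Given positive integers $y_1,\dots,y_r,t$, we decide whether $k$ of the $y_i$ sum to $t$. Choose an integer $H>t+\sum_iy_i$, and put $v_i=H+y_i$ and $v_0=kH+t$. Choose an integer $H'>\sum_{i=0}^rv_i$.

Feature $i$ has deviation $0$ at $x_i$. Its two other values have deviations $H'+v_i$ and $H'-v_i$, each with probability $\frac12$. Add a binary helper with deviation $-2v_0$ and flip probability $\frac12$. Set $\theta=kH'-v_0$.

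Leave the helper free, which never hurts. If more than $k$ other features are free, then $P=0$. If they form a set $U$ of size $k$, take independent uniform signs $s_i$ and put $X=s_0v_0+\sum_{i\in U}s_iv_i$. By symmetry,

$$P=\Pr[X\le0]=\tfrac12+\tfrac12\Pr[X=0].$$

By the choice of $H$, we have $X=0$ exactly when $s_i=-s_0$ for all $i\in U$ and $y(U)=t$. Thus $P=\frac12+2^{-k-1}$ if $U$ is a solution, and $P=\frac12$ otherwise.

Take $\delta=\frac12+2^{-k-1}$ and $\varepsilon=2^{-k-2}$. A relaxed explanation has size at most $r-k$ exactly when a solution exists, and $\varepsilon$ depends only on $k$. A gap of this order remains under full support, since giving each value $x_i$ probability $2^{-k-5}/r$ changes every $P(S)$ by at most $2^{-k-5}$. ∎

### E.3 Proof for Section 6

**Proof of Theorem 12.** By Theorem 10, $S_{j+1}$ is $\delta_j$-sufficient. Hence

$$|S_j|\le\mathrm{OPT}(\delta_j)\le|S_{j+1}|\le k\qquad(1\le j<J).$$

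If $|S_j|=|S_{j+1}|$, then $S_{j+1}$ is a smallest $\delta_j$-sufficient set, and so is $(\delta,\varepsilon)$-minimal.

The $J-1$ nonnegative integer differences $|S_{j+1}|-|S_j|$ sum to at most $k$. One of them is zero once $J>k+1$, so the algorithm stops with $J=O(k)$. For $J=\lceil1/\gamma\rceil+1$, the smallest difference is at most $\gamma k$, and the corresponding $S_{j+1}$ has size at most $\mathrm{OPT}(\delta_j)+\gamma k$. Both running times follow from Theorem 10 with accuracy $2\varepsilon/J$. ∎
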